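# When Does Robustness Benefit Every User in Additively Coupled Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a robust additively coupled game, each user maximizes its worst-case utility over a Euclidean ball around the observed impact of the other users. We ask when the utility guaranteed at a robust Nash equilibrium (RNE) can exceed, for every user at once, the utility at a Nash equilibrium (NE) of the game without uncertainty. For the power control game we obtain two sharp thresholds. With arbitrary cross gains, such an improvement is impossible when the matrix of largest cross gains has spectral radius at most one. Under any larger bound, there are games with many users and spectral masks in which the NE and the RNE are unique and all rates rise by an arbitrarily large factor. With symmetric normalized gain matrices whose eigenvalues lie in $[\lambda,\Lambda]$, where $0<\lambda<1<\Lambda$, the NE is always unique, and some game exhibits the improvement if and only if $\sqrt\Lambda-\sqrt\lambda>2$. For symmetric positive definite gain matrices, the least number of users that permits the improvement is five. We also give a semidefinite test that excludes the improvement for given cross gains whenever best responses are projections.

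**Index Terms**—Power control, robust game theory, Pareto improvement, worst-case robust optimization.

## I. Introduction

In many communication networks, each transmitter-receiver pair measures the aggregate impact of the other pairs and allocates its own resources in response. The standard example is power control by waterfilling [2]. Its Nash equilibrium (NE) is unique when interference is weak or the gain matrices are positive definite [3], [4], but it need not be efficient.

Since measurements contain errors, users may instead maximize the utility that they can guarantee over an uncertainty region [5]. Parsaeefard, Sharafat, and van der Schaar [1] developed this approach for additively coupled games (ACGs), and compared the guaranteed utilities at the robust Nash equilibrium (RNE) with the utilities at the NE. An isolated user can never guarantee more than its nominal optimum. In a game, however, the other users also change their strategies. It is stated in [1] that robustness cannot raise the social utility under a sufficient condition for the NE's uniqueness, and the gains seen in simulations are associated with multiple NEs. A similar distinction is drawn in [6] for interval uncertainty.

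Benefits of robustness have also been found in other models. Anandkumar *et al.* [7] prove that uncertainty in channel gains raises the sum rate in certain two-user systems. Lanzetti *et al.* [8] and Feik *et al.* [9] give examples in which protection against the behavior of others helps all players, and [9] lists the characterization of this effect as future work. Qu *et al.* [10] prove related benefits of risk aversion in collaborative games, and [11] compares maximin profiles with NEs in finite games. To our knowledge, no sharp condition on the coupling is known for the following questions: 1) When can the *worst-case* utility of *every* user at an RNE exceed its utility at an NE? 2) Does this require multiple equilibria? 3) How large can the improvement be?

In this paper, we study these questions for Euclidean uncertainty regions, and say that such an RNE *dominates* the NE. For concave-convex utilities with Lipschitz best responses, a spectral radius condition excludes dominance for all sizes of the regions. In the power control game the condition is $\rho(\mathbf M^{\max})\le1$, where $\mathbf M^{\max}$ contains the largest cross gains. If one is replaced by any larger number, and masks and arbitrarily many users are allowed, the improvement becomes unbounded, even with a unique NE and a unique RNE.

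Furthermore, we determine the threshold for symmetric gain matrices with eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda<1<\Lambda$. Dominance occurs in some such power control game exactly when $\sqrt\Lambda-\sqrt\lambda>2$, and we bound the factor by which all users can gain. When $N\ge9$ users have a common cross gain below one and masks are allowed, the critical gain lies between $8(N-2)/N^2$ and $8/N$. Our impossibility results concern guaranteed utilities, the measure used in [1]. They do not exclude gains in the utilities realized when no error occurs. Our constructions improve both measures.

Sections II and III describe the nominal and the robust games. Section IV treats arbitrary cross gains, and Section V treats symmetric ones. Section VI contains two numerical examples, and Section VII concludes. Proofs are in the appendices.

## II. System Model

Users $n\in\mathcal N=\{1,\dots,N\}$ share $K$ dimensions, e.g., sub-channels. User $n$ chooses $\mathbf a_n\in\mathcal A_n\subset\mathbb R^K$ and observes the vector $\mathbf f_n(\mathbf a)$ with elements
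$$f_n^k(\mathbf a)=y_n^k+\sum_{m\ne n}x_{nm}^ka_m^k .$$
The *cross-gain matrix* $\mathbf X^k$ has off-diagonal elements $x^k_{nm}$ and zero diagonal, and the *gain matrix* is $\mathbf H^k=\mathbf I+\mathbf X^k$. We write $\mathbf X$ and $\mathbf H$ for the operators on strategy profiles that act as $\mathbf X^k$ and $\mathbf H^k$ in dimension $k$, so that $\mathbf f(\mathbf a)=\mathbf y+\mathbf X\mathbf a$. The matrix $\mathbf M^{\max}$ has zero diagonal and elements $M^{\max}_{nm}=\max_k|x_{nm}^k|$. Norms are Euclidean, logarithms are natural, and $\rho$ denotes the spectral radius.

We assume that **A1)** each $\mathcal A_n$ is nonempty, compact, and convex; and **A2)** each utility $v_n(\mathbf a_n,\mathbf f_n)$ is continuously differentiable, concave in $\mathbf a_n$, and convex in $\mathbf f_n$. A profile $\mathbf a^*$ is an NE when each $\mathbf a_n^*$ maximizes $v_n(\cdot,\mathbf f_n^*)$, where $\mathbf f_n^*=\mathbf f_n(\mathbf a^*)$. The resulting utility is denoted by $v_n^*$.

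In the *power control game*, $x_{nm}^k\ge0$, the noise levels $y_n^k$ are positive, and
$$v_n=\sum_{k}\log\Big(1+\frac{a_n^k}{f_n^k}\Big),\qquad \mathcal A_n=\Big\{\mathbf a_n:\ a_{n,k}^{\min}\le a_n^k\le a_{n,k}^{\max},\ \sum_ka_n^k=a_n^{\max}\Big\},$$
with $a_{n,k}^{\min}\ge0$ and budget $a_n^{\max}>0$. Since rates increase with power, writing the budget as an equality loses no generality. Unless masks are specified, $a^{\min}_{n,k}=0$ and $a^{\max}_{n,k}=\infty$. The best response is the waterfilling solution: $a_n^k$ is $\mu_n-f_n^k$ clipped to the masks, where the water level $\mu_n$ is set by the budget.

**Remark 1.** Waterfilling is the projection of $-\mathbf f_n$ onto $\mathcal A_n$ [3], [4]. We call an ACG a *projection game* if each best response $\mathbf B_n(\mathbf f_n)$ is the projection of $\mathbf b_n-\mathbf f_n$ onto $\mathcal A_n$ for a fixed $\mathbf b_n$. Another example is the *quadratic game*, where $v_n=\langle\mathbf b_n-\mathbf f_n,\mathbf a_n\rangle-\frac12\|\mathbf a_n\|^2$. In a projection game,
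$$\|\mathbf B_n(\mathbf f)-\mathbf B_n(\mathbf f')\|^2\le\langle\mathbf B_n(\mathbf f)-\mathbf B_n(\mathbf f'),\mathbf f'-\mathbf f\rangle. \tag{1}$$

**Remark 2.** The NEs of the power control game are the solutions of the variational inequality $\langle\mathbf H\mathbf a^*+\mathbf y,\mathbf a-\mathbf a^*\rangle\ge0$ for all feasible $\mathbf a$ [3]. Suppose that every $\mathbf H^k$ is symmetric with eigenvalues at least $\lambda>0$. Adding the inequalities for two solutions shows that the NE is unique and is a $(1/\lambda)$-Lipschitz function of $\mathbf y$.

## III. Robust Games

Following [1], user $n$ allows for an error $\mathbf e_n$ in the ball $\mathcal E_n=\{\mathbf e_n:\|\mathbf e_n\|\le\varepsilon_n\}$, where $\varepsilon_n>0$, and maximizes
$$\Psi_n(\mathbf a)=\min_{\mathbf e_n\in\mathcal E_n}v_n(\mathbf a_n,\mathbf f_n(\mathbf a)+\mathbf e_n).$$
In the power control game negative errors only help the user, so we restrict $\mathcal E_n$ to nonnegative vectors. This keeps the observations positive for every radius.

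An RNE $\widetilde{\mathbf a}^*$ is an NE of the game with utilities $\Psi_n$, and $\widetilde u_n^*=\Psi_n(\widetilde{\mathbf a}^*)$ is the guaranteed utility of user $n$. Both equilibria exist, since the utilities are continuous and concave in the user's own strategy [12].

**Definition 1.** An RNE *dominates* an NE if $\widetilde u_n^*>v_n^*$ for all $n\in\mathcal N$.

Thus, at a dominating RNE, every user is better off under its worst error than it is at the NE with no error.

**Lemma 1.** 1) A profile $\widetilde{\mathbf a}^*$ is an RNE if and only if there are $\mathbf e_n\in\mathcal E_n$ such that, with
$$\mathbf g_n=\mathbf f_n(\widetilde{\mathbf a}^*)+\mathbf e_n,\qquad \mathbf w_n=-\nabla_{\mathbf f_n}v_n(\widetilde{\mathbf a}_n^*,\mathbf g_n),$$
each $\widetilde{\mathbf a}_n^*$ maximizes $v_n(\cdot,\mathbf g_n)$, and $\mathbf e_n=\varepsilon_n\mathbf w_n/\|\mathbf w_n\|$ whenever $\mathbf w_n\ne\mathbf 0$. In this case $\widetilde u_n^*=v_n(\widetilde{\mathbf a}_n^*,\mathbf g_n)$.

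2) Given also an NE $\mathbf a^*$, let
$$\mathbf d=\widetilde{\mathbf a}^*-\mathbf a^*,\qquad \mathbf z_n=\mathbf f_n^*-\mathbf g_n=-(\mathbf X\mathbf d)_n-\mathbf e_n. \tag{2}$$
If $\widetilde u_n^*>v_n^*$, then $\langle\mathbf e_n,\mathbf z_n\rangle>0$, and consequently
$$\|\mathbf z_n\|^2+\varepsilon_n^2<\|(\mathbf X\mathbf d)_n\|^2. \tag{3}$$

*Proof:* See Appendix A.

Part 1 is essentially in [1]. Inequality (3) is of the type known for the ball-proximal point method [13]. Here it says that, for a user who gains, the worst-case observation moves less than the nominal one. In the power control game, $w_n^k=\widetilde a_n^{*k}/\big(g_n^k(g_n^k+\widetilde a_n^{*k})\big)$, so $\mathbf w_n\ne\mathbf 0$.

## IV. RNE Analysis: Arbitrary Cross Gains

### A. Weak Coupling

**Theorem 1.** Assume A1 and A2. Let each best response $\mathbf B_n$ be single-valued and $L_n$-Lipschitz on the set of all observations $\mathbf f_n(\mathbf a)+\mathbf e_n$. If
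$$\rho\big(\mathbf M^{\max}\operatorname{diag}(L_1,\dots,L_N)\big)\le1,$$
then no RNE dominates an NE. In particular, in the power control game, $\rho(\mathbf M^{\max})\le1$ excludes dominance for all radii.

*Proof:* See Appendix B.

**Remark 3.** Theorem 2 of [1] assumes that a matrix $\boldsymbol\Upsilon$ is a $P$-matrix. Its diagonal elements $\alpha_n^{\min}$ are the smallest curvatures of the utilities, and its other elements are $-\beta_{nm}^{\max}$, where $\beta_{nm}^{\max}$ is the largest norm of a mixed derivative. In the power control game, $\beta_{nm}^{\max}\ge\alpha_n^{\min}M_{nm}^{\max}$. A $P$-matrix with this sign pattern is a nonsingular $M$-matrix [14], so the assumption implies $\rho(\mathbf M^{\max})<1$. Hence at least one user fails to gain. The stronger statement in [1], that the sum of the utilities cannot rise, does not hold in general (Section VI-A).

### B. Sharpness

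**Theorem 2.** For every $r>1$ and $C>1$, there is a power control game with three sub-channels, upper masks, and a common radius such that: 1) $\rho(\mathbf M^{\max})\le r$; 2) the NE and the RNE are unique; and 3) $\widetilde u_n^*\ge Cv_n^*$ for all $n$. The number of users depends on $r$ and $C$.

*Proof:* See Appendix C.

In this construction, the caution of one user produces a small change in its power allocation. A chain of users passes on this change until a strong interferer leaves a sub-channel that all the others use.

### C. A Test for Given Cross Gains

For projection games, (1) gives a test that uses the individual matrices $\mathbf X^k$.

**Theorem 3.** Given $\mathbf X^1,\dots,\mathbf X^K$, consider the following inequalities in nonnegative diagonal matrices $\mathbf S\ne\mathbf 0$ and $\mathbf T$:
$$\begin{bmatrix}2\mathbf S&\mathbf S\mathbf X^k-\mathbf T\\(\mathbf S\mathbf X^k-\mathbf T)^{\mathsf T}&2\mathbf T\end{bmatrix}\succeq0,\qquad k=1,\dots,K. \tag{4}$$

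1) If (4) is feasible, no RNE dominates an NE in any projection game whose cross-gain matrices are taken from this list.

2) If (4) is infeasible, there is a quadratic game that uses each $\mathbf X^k$ in $2N$ dimensions, with line segments as strategy sets and suitable radii, in which an RNE dominates an NE.

*Proof:* See Appendix D.

The test is therefore exact for the class of projection games when dimensions may be repeated. For power control alone, we claim only its sufficiency. Condition (4) is a diagonal stability condition of the kind studied in [15], and part 2 uses the separation argument of the lossless S-procedure [16].

## V. Symmetric Cross Gains

### A. The Threshold

We need two facts about the logarithmic utility. The first bounds the factor by which a user gains.

**Lemma 2.** In the power control game, with the notation of Lemma 1, if $\widetilde u_n^*>v_n^*$, then
$$\frac{\widetilde u_n^*}{v_n^*}\le-\frac{\langle\mathbf e_n,(\mathbf X\mathbf d)_n\rangle}{\|\mathbf e_n\|^2}.$$

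*Proof:* See Appendix E.

The second reduces the construction of a dominating RNE to linear algebra.

**Lemma 3.** Let all $\mathbf H^k$ be symmetric, positive definite, and entrywise nonnegative. Suppose that there are nonempty sets $F_n$ of sub-channels, vectors $\mathbf d_n$, and nonnegative vectors $\mathbf q_n$ with a common positive norm, such that for every $n$:

- (i) $\mathbf d_n$ vanishes outside $F_n$, $\sum_kd_n^k=0$, and $d_n^k\ge0$ whenever $q_n^k=0$;
- (ii) $(\mathbf H\mathbf d)_n+\mathbf q_n$ is constant on $F_n$;
- (iii) $\langle\mathbf q_n,(\mathbf X\mathbf d)_n+\mathbf q_n\rangle<0$.

Then there is a power control game with these gains in which, for every sufficiently small common radius, the RNE is unique and dominates the unique NE. The only masks of user $n$ are upper masks outside $F_n$.

*Proof:* See Appendix F.

For $0\le\lambda\le1\le\Lambda$, let $\mathcal H(\lambda,\Lambda)$ be the class of games in which every $\mathbf H^k$ is symmetric with eigenvalues in $[\lambda,\Lambda]$.

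**Theorem 4.** 1) If $\sqrt\Lambda-\sqrt\lambda\le2$, no RNE dominates an NE in any projection game in $\mathcal H(\lambda,\Lambda)$, whatever the radii.

2) If $0<\lambda<1$ and $\sqrt\Lambda-\sqrt\lambda>2$, then $\mathcal H(\lambda,\Lambda)$ contains a power control game without masks in which, for every sufficiently small common radius, the RNE is unique and dominates the unique NE.

3) For every power control game in $\mathcal H(\lambda,\Lambda)$, all radii, and every NE and RNE,
$$\min_n\frac{\widetilde u_n^*}{v_n^*}\le\gamma:=\max\left\{1,\ \frac{(\sqrt\Lambda+\sqrt\lambda)^2}{4(1+\sqrt{\lambda\Lambda})}\right\}. \tag{5}$$

*Proof:* See Appendix G.

By part 2, even strong monotonicity of the variational inequality in Remark 2 does not exclude dominance. The two thresholds also behave differently. With arbitrary gains, the possible improvement is unbounded immediately above the threshold. With symmetric gains, the bound $\gamma$ tends to one as the threshold is approached.

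**Corollary 1.** Among power control games with symmetric positive definite gain matrices, the least number of users for which an RNE can dominate the NE is five.

*Proof:* Since $\mathbf H^k$ has trace $N$, such a game belongs to $\mathcal H(0,N)$. Part 1 of Theorem 4 applies when $N\le4$. Section VI-B gives an example with $N=5$. ∎

### B. Equal Cross Gains

Let $x_{nm}^k=x\in(0,1)$ for all $k$ and $m\ne n$. The NE is then unique, and Theorem 1 excludes dominance for $x\le1/(N-1)$. For large $N$, the actual threshold is about eight times larger.

**Theorem 5.** Consider the power control games with $N$ users and a common cross gain $x\in(0,1)$, with masks and any number of sub-channels.

1) If $x\le8(N-2)/N^2$, no RNE dominates the NE.

2) If $N\ge9$ and $x\ge8/N$, there is such a game in which, for every sufficiently small common radius, the RNE is unique and dominates the NE.

3) If $N\ge33$, there are such a game and a common radius for which every RNE satisfies
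$$\widetilde u_n^*\ge\frac{x}{46}\big\lfloor(N-1)^{1/5}\big\rfloor\,v_n^*\qquad\text{for all }n.$$

*Proof:* See Appendix H.

**Remark 4.** For fixed $x$, part 3 and (5) show that the largest factor by which all users can gain is $\Omega(N^{1/5})$ and $O(N^{1/2})$. We have not determined its exact order, and we do not claim that (5) is attained above the threshold.

## VI. Numerical Examples

### A. Social Utility Under One-Way Interference

Let $N=K=2$ and $\varepsilon_1=\varepsilon_2=10$. User 1 has budget $16$ and noise $(46,50)$. User 2 has budget $10^5$ and noise $(10,\,2\cdot10^5)$. The only nonzero cross gain is $x_{21}^1=1000$. Both equilibria are unique, $\rho(\mathbf M^{\max})=0$, and $\boldsymbol\Upsilon$ is triangular with positive diagonal, hence a $P$-matrix.

At the NE, user 1 plays $(10,6)$. By Lemma 1, at the RNE it plays $(9,7)$ against the error $(8,6)$. User 2 transmits only in sub-channel 1, where it observes $10010$ at the NE and, including the error, $9020$ at the RNE. Therefore
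$$v_1^*+v_2^*=\log\frac{3136}{2300}+\log\frac{110010}{10010}\approx2.707,$$
$$\widetilde u_1^*+\widetilde u_2^*=\log\frac{21}{16}+\log\frac{109020}{9020}\approx2.764 .$$
The social utility rises, but user 1 loses, in agreement with Theorem 1.

### B. Dominance With Five Users

Let $N=K=5$. In sub-channel $k$, the cross gain is $0.91$ between user $k$ and any other user, and $0.771$ between any two of the other users. The eigenvalues of $\mathbf H^k$ are $0.229$, three times, and those of
$$\begin{bmatrix}1&1.82\\1.82&3.313\end{bmatrix},$$
whose determinant is $0.0006$. Hence $\mathbf H^k$ is positive definite. Let each $F_n$ contain all sub-channels, and take the following values.

| | $d_n^k$ | $q_n^k$ | $(\mathbf X\mathbf d)_n^k+q_n^k$ | $(\mathbf H\mathbf d)_n^k+q_n^k$ |
|---|---|---|---|---|
| $k=n$ | $-2$ | $0.0966$ | $1.9166$ | $-0.0834$ |
| $k\ne n$ | $0.5$ | $0.0801$ | $-0.5834$ | $-0.0834$ |

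Conditions (i) and (ii) of Lemma 3 hold, and the inner product in (iii) is
$$0.0966\cdot1.9166-4\cdot0.0801\cdot0.5834=-0.0017778 .$$
Lemma 3 gives a five-user game without masks whose RNE dominates its NE.

## VII. Conclusions

We studied when protection against errors in a Euclidean ball raises the guaranteed utility of every user above its nominal equilibrium utility. This does not require multiple equilibria. Over the class of power control games with masks, the threshold is $\rho(\mathbf M^{\max})=1$. For symmetric gain matrices with eigenvalues in $[\lambda,\Lambda]$ and $0<\lambda<1$, it is $\sqrt\Lambda-\sqrt\lambda=2$, with or without masks. The exact size of the largest improvement above the second threshold remains open.

## Appendix A: Proof of Lemma 1

1) Fix the strategies of the other users. The function $v_n(\mathbf a_n,\mathbf f_n+\mathbf e_n)$ is continuous and concave-convex on the product of the compact convex sets $\mathcal A_n$ and $\mathcal E_n$. By the minimax theorem, $\widetilde{\mathbf a}_n^*$ maximizes $\Psi_n$ if and only if it is part of a saddle point $(\widetilde{\mathbf a}_n^*,\mathbf e_n)$.

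By convexity, $\mathbf e_n$ is a worst error for $\widetilde{\mathbf a}_n^*$ if and only if it maximizes $\langle\mathbf w_n,\cdot\rangle$ on $\mathcal E_n$. For $\mathbf w_n\ne\mathbf 0$ this means $\mathbf e_n=\varepsilon_n\mathbf w_n/\|\mathbf w_n\|$. The restriction to nonnegative errors in the power control game does not change this, because there $\mathbf w_n\ge\mathbf 0$.

2) The NE property and convexity in the observation give
$$v_n^*\ge v_n(\widetilde{\mathbf a}_n^*,\mathbf f_n^*)\ge\widetilde u_n^*-\langle\mathbf w_n,\mathbf z_n\rangle .$$
If $\widetilde u_n^*>v_n^*$, then $\langle\mathbf w_n,\mathbf z_n\rangle>0$. Hence $\mathbf w_n\neq\mathbf 0$, $\|\mathbf e_n\|=\varepsilon_n$, and $\langle\mathbf e_n,\mathbf z_n\rangle>0$. Expanding $\|(\mathbf X\mathbf d)_n\|^2=\|\mathbf z_n+\mathbf e_n\|^2$ gives (3). ∎

## Appendix B: Proof of Theorem 1

Suppose that an RNE dominates an NE. By Lemma 1, $\mathbf d_m=\mathbf B_m(\mathbf g_m)-\mathbf B_m(\mathbf f_m^*)$, so $\|\mathbf d_m\|\le L_m\|\mathbf z_m\|$. From (3),
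$$\|\mathbf z_n\|<\|(\mathbf X\mathbf d)_n\|\le\sum_mM_{nm}^{\max}L_m\|\mathbf z_m\|\qquad\text{for all }n.$$
Thus $\mathbf p=(\|\mathbf z_n\|)_n$ is nonzero, and the nonnegative matrix $\mathbf Q=\mathbf M^{\max}\operatorname{diag}(L_n)$ satisfies $\mathbf Q\mathbf p\ge c\,\mathbf p$ for some $c>1$. Iterating gives $\rho(\mathbf Q)\ge c>1$, a contradiction. In the power control game, (1) allows $L_n=1$. ∎

## Appendix C: Proof of Theorem 2

We may assume $r\le2$. Let $x=(1+r)/2$ and $\kappa=(r-1)/6$, let the common radius be $\eta\in(0,\kappa]$, and let $N\ge4$ be even. The sub-channels are $A,B,J$. User $N$ has budget $1$. Every other user has budget $4/3$ and upper mask $1/3$ in $J$. The noise levels and all nonzero cross gains are as follows.

| User $n$ | Noise in $(A,B,J)$ | Cross gains |
|---|---|---|
| $1$ | $(1,2,\eta)$ | $x_{1N}^J=\kappa$ |
| $2$ | $(2,1,\eta)$ | $x_{21}^B=3/\delta$, $\ x_{2N}^J=\kappa$ |
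| $3,\dots,N-1$ | $(1,1,\eta)$ | $x_{n,n-1}^A=x_{n,n-1}^B=x$, $\ x_{nN}^J=\kappa$ |
| $N$ | $(\eta,3,2)$ | $x_{N,N-1}^A=3$ |

The number $\delta>0$ is defined below. By Lemma 1, at either equilibrium each user waterfills against its observation plus an error with elements in $[0,\eta]$. For $n<N$, the water level exceeds $1$, while the observation in $J$, including the error, is at most $2\eta+\kappa\le1/2$. Hence these users put $1/3$ in $J$ and divide one unit between $A$ and $B$.

*The NE.* User 1 puts its unit in $A$, so user 2 puts its unit in $B$. For $3\le n<N$, if user $n-1$ puts its unit in one of $A,B$, then user $n$ puts its unit in the other. This also holds in the presence of errors, since $2+\eta\le1+x$. As $N-1$ is odd, user $N-1$ uses $A$, and user $N$ puts its unit in $J$. The NE is therefore unique, and
$$v_n^*\le\log2+\log\Big(1+\frac1{3\kappa}\Big)\qquad\text{for all }n. \tag{6}$$

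*The RNE.* A robust best response of user 1 has $a_1^B>0$. Otherwise $e_1^B=0<e_1^A$, and the water level $2+e_1^A$ would exceed the observation $2$ in the unused sub-channel $B$.

The triples $(f_1^J,\mathbf e_1,\mathbf a_1)$ that satisfy the conditions of Lemma 1 for user 1, with $f_1^J\in[\eta,\eta+\kappa]$, form a nonempty compact set. Let $\delta>0$ be the minimum of $a_1^B$ on this set. It does not depend on $N$.

At any RNE, user 2 observes at least $4$ in $B$ and at most $2+\eta$ in $A$, so it puts its unit in $A$. By the alternation above, user $N-1$ uses $B$. User $N$ then observes at most $2\eta$ in $A$, and puts its unit there. This determines $\mathbf f_1$. The response of user 1 is unique because $\Psi_1$, as an attained minimum of strictly concave functions, is strictly concave. Hence the RNE is unique. Since user $N$ has left $J$,
$$\widetilde u_n^*\ge\log\Big(1+\frac1{6\eta}\Big)\qquad\text{for all }n. \tag{7}$$
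Fix $\eta$ so small that the bound in (7) is at least $C$ times the bound in (6).

*The spectral radius.* Define a positive vector $\mathbf p$ by $p_N=1$ and
$$p_1=\frac{\kappa}{r},\qquad p_2=\frac{3p_1/\delta+\kappa}{r},\qquad p_n=\frac{xp_{n-1}+\kappa}{r}\quad(3\le n<N).$$
Then $(\mathbf M^{\max}\mathbf p)_n=rp_n$ for $n<N$. Since $x<r$, we have $p_{N-1}\to\kappa/(r-x)=1/3$ as $N\to\infty$. For large even $N$, therefore, $(\mathbf M^{\max}\mathbf p)_N=3p_{N-1}\le rp_N$. This gives $\rho(\mathbf M^{\max})\le r$. ∎

## Appendix D: Proof of Theorem 3

For arbitrary profiles $\mathbf z$ and $\mathbf d$, let
$$\phi_n=-\langle\mathbf z_n,\mathbf z_n+(\mathbf X\mathbf d)_n\rangle,\qquad\chi_n=\langle\mathbf d_n,\mathbf z_n-\mathbf d_n\rangle .$$
Let $\boldsymbol\xi^k\in\mathbb R^{2N}$ collect the elements of $(\mathbf z,\mathbf d)$ in dimension $k$. Evaluating the quadratic forms in (4) at these vectors and summing over all dimensions gives
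$$-2\sum_n(S_{nn}\phi_n+T_{nn}\chi_n). \tag{8}$$

1) If an RNE dominates an NE, the profiles in (2) satisfy $\phi_n>0$ by Lemma 1 and $\chi_n\ge0$ by (1). Then (8) is negative, which contradicts (4).

2) Use each $\mathbf X^k$ in $2N$ dimensions, and let $\mathcal C\subset\mathbb R^{2N}$ be the set of all resulting vectors $(\boldsymbol\phi,\boldsymbol\chi)$. Such a vector is a linear function of the $K$ matrices $\sum\boldsymbol\xi\boldsymbol\xi^{\mathsf T}$, where the $k$th sum runs over the copies of dimension $k$. These matrices range independently over all positive semidefinite matrices of order $2N$. Hence $\mathcal C$ is a convex cone.

Suppose that $\mathcal C$ misses the open positive orthant. By separation, there are nonnegative diagonal $\mathbf S,\mathbf T$, not both zero, for which (8) is always nonnegative. Taking $\mathbf z=2\mathbf d$ with all $\mathbf d_n\ne\mathbf 0$ shows that $\mathbf S\ne\mathbf 0$. Taking profiles supported in one dimension then gives (4), contrary to the hypothesis.

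Thus there are $\mathbf z,\mathbf d$ with $\phi_n>0$ and $\chi_n>0$ for all $n$. Let $\mathbf e_n=-\mathbf z_n-(\mathbf X\mathbf d)_n$, which is nonzero because $\langle\mathbf e_n,\mathbf z_n\rangle=\phi_n$. For $\kappa>0$, set
$$\varepsilon_n=\|\mathbf e_n\|,\quad\widetilde{\mathbf a}_n^*=\kappa\mathbf e_n,\quad\mathbf a_n^*=\kappa\mathbf e_n-\mathbf d_n,\quad\mathbf y=\mathbf 0,\quad\mathbf b_n=\mathbf a_n^*+\mathbf f_n(\mathbf a^*),$$
and let $\mathcal A_n$ be the segment joining $\mathbf a_n^*$ and $\widetilde{\mathbf a}_n^*$.

Since $\mathbf b_n-\mathbf f_n^*=\mathbf a_n^*$, the profile $\mathbf a^*$ is an NE of this quadratic game. Also $\mathbf b_n-\mathbf g_n=\mathbf a_n^*+\mathbf z_n$, whose projection onto $\mathcal A_n$ is $\widetilde{\mathbf a}_n^*$ because $\chi_n>0$. As $\mathbf w_n=\widetilde{\mathbf a}_n^*=\kappa\mathbf e_n$, Lemma 1 shows that $\widetilde{\mathbf a}^*$ is an RNE. Finally,
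$$\widetilde u_n^*-v_n^*=\kappa\phi_n-\tfrac12\|\mathbf d_n\|^2,$$
which is positive for all $n$ when $\kappa$ is large. ∎

## Appendix E: Proof of Lemma 2

Drop the index $n$, write $\mathbf a=\widetilde{\mathbf a}_n^*$, and let $V(\mathbf f)=v_n(\mathbf a,\mathbf f)$. For $a^k>0$, the function
$$h_k(\mathbf f)=\frac1{\log(1+a^k/f^k)}=\frac1{a^k}\int_0^1(f^k)^{1-\theta}(f^k+a^k)^\theta\,d\theta$$
is concave, since weighted geometric means are concave. The function $(\sum_k1/h_k)^{-1}$ is concave and increasing in its positive arguments. Hence $1/V$ is concave, and its tangent at $\mathbf g$ gives
$$\frac1{v^*}\le\frac1{V(\mathbf f^*)}\le\frac1{\widetilde u^*}+\frac{\langle\mathbf w,\mathbf z\rangle}{(\widetilde u^*)^2}.$$
Since $\log(1+s)\ge s/(1+s)$ and $\mathbf g\ge\mathbf e$, we have $\widetilde u^*\ge\langle\mathbf w,\mathbf g\rangle\ge\langle\mathbf w,\mathbf e\rangle>0$. By Lemma 1, $\mathbf w$ is a positive multiple of $\mathbf e$ and $\langle\mathbf w,\mathbf z\rangle>0$. Therefore
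$$\frac{\widetilde u^*}{v^*}\le1+\frac{\langle\mathbf w,\mathbf z\rangle}{\langle\mathbf w,\mathbf e\rangle}=\frac{\langle\mathbf e,\mathbf e+\mathbf z\rangle}{\|\mathbf e\|^2},$$
and (2) completes the proof. ∎

## Appendix F: Proof of Lemma 3

Scale $\mathbf d$ and $\mathbf q$ together so that $\|\mathbf q_n\|=1$. Let $\ell_n^k=1$ for $k\in F_n$ and $\ell_n^k=1/2$ otherwise. For $\sigma>0$, define
$$f_n^{*k}=\frac{\ell_n^k}{1+\sigma\ell_n^kq_n^k},\qquad a_n^{*k}=\ell_n^k-f_n^{*k},\qquad\mathbf y=\mathbf f^*-\mathbf X\mathbf a^* .$$
As $\sigma\to0$, we have $y_n^k\to\ell_n^k$. Fix $\sigma$ so that all noise levels are positive. Give user $n$ the budget $\sum_ka_n^{*k}>0$ and the upper masks $a_n^{*k}$ for $k\notin F_n$. Then $\mathbf a^*$ is an NE with all water levels equal to $1$, and it is unique by Remark 2.

*Uniqueness of the RNE.* For $\mathbf e\ge\mathbf 0$, let $\mathbf a(\mathbf e)$ be the NE of the nominal game with noise $\mathbf y+\mathbf e$, and let
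$$\mathbf w_n(\mathbf e)=-\nabla_{\mathbf f_n}v_n\big(\mathbf a_n(\mathbf e),\mathbf f_n(\mathbf a(\mathbf e))+\mathbf e_n\big).$$
By Remark 2, both maps are Lipschitz near $\mathbf 0$. Moreover, $w_n^k(\mathbf 0)=1/f_n^{*k}-1/\ell_n^k=\sigma q_n^k$. Thus $\mathbf G(\mathbf e)=(\mathbf w_n(\mathbf e)/\|\mathbf w_n(\mathbf e)\|)_n$ is Lipschitz near $\mathbf 0$, and $\mathbf G(\mathbf 0)=\mathbf q$.

By Lemma 1, the RNEs for a common radius $\varepsilon$ are exactly the profiles $\mathbf a(\mathbf e)$ with $\mathbf e=\varepsilon\mathbf G(\mathbf e)$. For small $\varepsilon$, the map $\varepsilon\mathbf G$ is a contraction of $\prod_n\mathcal E_n$ into itself. Hence the RNE is unique, and its error satisfies $\mathbf e=\varepsilon\mathbf q+O(\varepsilon^2)$.

*The utilities.* For small $\varepsilon$, the profile $\mathbf a^*+\varepsilon\mathbf d$ is feasible by (i). Consider it under the noise $\mathbf y+\varepsilon\mathbf q$. By (ii), the power plus the observation of user $n$ has a common value $1+O(\varepsilon)$ on $F_n$. Outside $F_n$ this sum is $1/2+O(\varepsilon)$, and the power equals the upper mask. These are the waterfilling conditions, so $\mathbf a(\varepsilon\mathbf q)=\mathbf a^*+\varepsilon\mathbf d$. By the Lipschitz property,
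$$\widetilde{\mathbf a}^*=\mathbf a^*+\varepsilon\mathbf d+O(\varepsilon^2),\qquad\mathbf g=\mathbf f^*+\varepsilon(\mathbf X\mathbf d+\mathbf q)+O(\varepsilon^2).$$
Taylor's formula now gives
$$\widetilde u_n^*-v_n^*=\varepsilon\sum_k\frac{d_n^k}{\ell_n^k}-\varepsilon\sigma\langle\mathbf q_n,(\mathbf X\mathbf d)_n+\mathbf q_n\rangle+O(\varepsilon^2).$$
The sum vanishes by (i). By (iii), the difference is positive for all $n$ and all small $\varepsilon$. ∎

## Appendix G: Proof of Theorem 4

*Parts 1 and 3.* Note that $\gamma=1$ exactly when $\sqrt\Lambda-\sqrt\lambda\le2$. If part 1 fails, Lemma 1 gives
$$\gamma\|\mathbf e_n\|^2+\langle\mathbf e_n,(\mathbf X\mathbf d)_n\rangle<0\qquad\text{for all }n. \tag{9}$$
If part 3 fails, Lemma 2 gives the same inequalities. We show that they are impossible.

From (1) and (2), $\langle\mathbf d,\mathbf H\mathbf d+\mathbf e\rangle\le0$. Multiply this by $t=1+\sqrt{\lambda\Lambda}$, add the inequalities (9), and complete the square in $\mathbf e$:
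$$
\begin{aligned}
0&>\gamma\|\mathbf e\|^2+\langle\mathbf e,(\mathbf H+\sqrt{\lambda\Lambda}\,\mathbf I)\mathbf d\rangle+t\langle\mathbf d,\mathbf H\mathbf d\rangle\\
&\ge t\langle\mathbf d,\mathbf H\mathbf d\rangle-\frac1{4\gamma}\|(\mathbf H+\sqrt{\lambda\Lambda}\,\mathbf I)\mathbf d\|^2 .
\end{aligned}\tag{10}
$$
Every eigenvalue $s$ of $\mathbf H$ satisfies $(\sqrt s-\sqrt\lambda)(\sqrt\Lambda-\sqrt s)\ge0$. Hence
$$(s+\sqrt{\lambda\Lambda})^2\le(\sqrt\Lambda+\sqrt\lambda)^2s\le4\gamma ts .$$
Since $\mathbf H$ is symmetric, the last line of (10) is nonnegative, a contradiction.

*Part 2.* Let $c=(\Lambda+\lambda)/2>2$ and $h=(\Lambda-\lambda)/2$. For $\theta\in(0,\pi/4)$, put
$$s=c-h\sin2\theta,\qquad b=h\cos2\theta .$$
Then $b^2=(\Lambda-s)(s-\lambda)$ and $\tan\theta=(c-s)/(h+b)$.

Since $\lambda<\sqrt{\lambda\Lambda}<c$, we can first choose $\theta$ so that $s=\sqrt{\lambda\Lambda}$. For this choice, $b^2=(\sqrt\Lambda-\sqrt\lambda)^2s=2s(c-s)$, and so $2s\tan\theta=b^2/(h+b)$. Therefore
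$$b^2>4s,\qquad b>2s\tan\theta. \tag{11}$$
These inequalities are strict. We may thus change $\theta$ slightly, with $s$ and $b$ changing accordingly, so that (11) holds and $\sin^2\theta=j/N$ for integers $j<N/2$. Multiplying both integers by a large factor, we also obtain $j\ge2$ and $(c-1)/(j-1)\le1-\lambda$.

Take $K=N$, and let $I_k=\{k,\dots,k+j-1\}$ modulo $N$. In sub-channel $k$, let the cross gain be

- $(c-1)/(j-1)$ between two users in $I_k$;
- $(c-1)/(N-j-1)$ between two users outside $I_k$;
- $h/\sqrt{j(N-j)}$ between the two groups.

On vectors that are constant in each group, $\mathbf H^k$ has the eigenvalues $c+h=\Lambda$ and $c-h=\lambda$. Its other eigenvalues are $1-(c-1)/(j-1)$ and $1-(c-1)/(N-j-1)$, which lie in $[\lambda,1]$.

Let $d_n^k=-\cot\theta$ for $n\in I_k$ and $d_n^k=\tan\theta$ otherwise. Each user belongs to $j$ of the sets $I_k$, so $\sum_kd_n^k=0$ and $\|\mathbf d_n\|^2=N$. The element $(\mathbf H\mathbf d)_n^k$ equals $h-c\cot\theta$ for $n\in I_k$ and $c\tan\theta-h$ otherwise. In both cases it equals $sd_n^k-b$.

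Set $q_n^k=b/2-sd_n^k$. These numbers are positive by (11), and all $\mathbf q_n$ have the same norm. Every element of $\mathbf H\mathbf d+\mathbf q$ equals $-b/2$, and
$$\langle\mathbf q_n,(\mathbf X\mathbf d)_n+\mathbf q_n\rangle=\sum_k\Big(\frac b2-sd_n^k\Big)\Big(-\frac b2-d_n^k\Big)=N\Big(s-\frac{b^2}4\Big)<0 .$$
Lemma 3 applies with every $F_n$ equal to the set of all sub-channels, so there are no masks. ∎

## Appendix H: Proof of Theorem 5

1) Here $\lambda=1-x$ and $\Lambda=1+(N-1)x$. The condition $\sqrt\Lambda\le2+\sqrt\lambda$ is equivalent to $Nx-4\le4\sqrt{1-x}$. This follows from $(Nx-4)^2\le16(1-x)$, which is equivalent to $x\le8(N-2)/N^2$. Part 1 of Theorem 4 applies.

2) Let $j=N/4+\zeta$ be an integer with $|\zeta|\le1/2$, and let
$$D(x)=j(N-j)x^2-4(j-1)x-4 .$$
We have $D(0)<0$ and $D(8/N)=32/N-64\zeta^2/N^2>0$. By convexity, $D(x)>0$ for $x\ge8/N$.

Use $N$ shared sub-channels, with the sets $I_k$ of Appendix G, and $R$ private sub-channels for each user. Let $F_n$ consist of the private sub-channels of user $n$ and the shared sub-channels $k$ with $n\in I_k$. Define
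$$(d_n^k,q_n^k)=\begin{cases}\big(-1,\ 1+(j-1)x+j/R\big),&k\text{ shared},\ n\in I_k,\\(0,\ jx/2),&k\text{ shared},\ n\notin I_k,\\(j/R,\ 0),&k\text{ private to }n,\\(0,\ 0),&k\text{ private to another user}.\end{cases}$$
All $\mathbf q_n$ have the same norm. Condition (i) of Lemma 3 holds, and (ii) holds with the constant $j/R$. The inner product in (iii) is
$$j\Big(1+(j-1)x+\frac jR\Big)\Big(1+\frac jR\Big)-\frac{(N-j)j^2x^2}{4}.$$
It tends to $-jD(x)/4<0$ as $R\to\infty$, so Lemma 3 applies for large $R$.

3) Let $R=\lfloor(N-1)^{1/5}\rfloor\ge2$ and $p=1/(N-1)$, and let the common radius be $\varepsilon=18\sqrt{N-1}$. Again use $N$ shared sub-channels and $R$ private ones for each user. User $n$ has budget $R+1$ and the following parameters.

- In each shared sub-channel $k\ne n$, its noise is $1$ and both masks equal $p$.
- In shared sub-channel $n$, its noise is $R^2-x$, so its nominal observation is always $R^2$.
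- In its private sub-channels, its noise is $R^2+R$.
- In the private sub-channels of other users, its noise is $1$ and its upper mask is $0$.

Thus $R$ units of power remain free. At the NE they all go to shared sub-channel $n$, so
$$v_n^*\le\frac1R+\frac{(N-1)p}{xR}\le\frac2{xR}. \tag{12}$$

Consider any RNE. Since $w_n^k\le\widetilde a_n^{*k}/(g_n^k)^2$, we have
$$\|\mathbf w_n\|\le(N-1)^{-1/2}+R^{-3}\le2R^{-5/2}.$$
Hence $\mathbf e_n=t\mathbf w_n$ with $t\ge9R^5$.

Let $a$ and $e$ be the power and the error of user $n$ in shared sub-channel $n$. We claim that $a\le2$. Suppose that $a>2$, and choose a private sub-channel of this user with power $a'<1$ and error $e'$. The water level satisfies
$$R^2+e+a=\mu\le R^2+R+e'+a', \tag{13}$$
and the errors are
$$e=\frac{ta}{\mu(\mu-a)},\qquad e'=\frac{ta'}{\mu(\mu-a')},$$
where the second formula also holds when $a'=0$. From (13),
$$R>e-e'=\frac{t(a-a')}{(\mu-a)(\mu-a')}>\frac t{\mu^2}.$$
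Since $\mu>2$, it follows that $e'\le2t/\mu^2<2R$. Then (13) gives $\mu<R^2+3R+1\le3R^2$. Thus $t<R\mu^2<9R^5$, a contradiction.

The claim holds for every user. Consequently, the nominal observation of user $n$ in each shared sub-channel $k\ne n$ is at most $1+3x\le4$. By the Cauchy-Schwarz inequality, its errors in these $N-1$ sub-channels average at most $18$. The function $\log(1+p/g)$ is convex and decreasing in $g$, so
$$\widetilde u_n^*\ge(N-1)\log\Big(1+\frac p{22}\Big)\ge\frac1{23}.$$
Together with (12), this gives $\widetilde u_n^*\ge(xR/46)\,v_n^*$. ∎
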